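# Full Predicted Reduction in Polynomial Time for Two-Dimensional Integer Optimal Control with Total Variation Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the integer programs that a trust-region algorithm has to solve when an integer-valued control on a two-dimensional domain is penalized by its total variation. In one dimension they are shortest path problems. In two dimensions no efficient solver with an unconditional guarantee has been available.

We give a deterministic polynomial-time algorithm that computes a step with at least the optimal predicted reduction for the radius $\Delta$ and with length at most $434\Delta$. It applies to every planar mesh, every finite set of control values and every gradient. The algorithm discards cells with the help of a linear program. It then cuts a short descent step out of a minimizer of the Lagrangian relaxation.

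Unless $\mathrm{FPT}=\mathrm{W}[1]$, both the enlarged radius and the restriction to two dimensions are necessary. Within the original radius, no positive fraction of the predicted reduction can be guaranteed in polynomial time. In three dimensions this remains so for every constant enlargement.

## 1 Introduction

Integer optimal control problems (IOCPs) are often regularized with a total variation term, which suppresses rapid oscillations of the control. Leyffer and Manns (2022) introduced a trust-region algorithm for such problems, and Manns and Schiemann (2023) extended its analysis to multi-dimensional domains. After discretization, each of its subproblems is an integer program (IP).

On one-dimensional domains, Severitt and Manns (2022) solve these IPs as shortest path problems and accelerate the search with a Lagrangian relaxation; see also Marko and Wachsmuth (2023). The approach does not extend to two dimensions, where Manns and Severitt (2024) conjecture that not even a pseudo-polynomial algorithm exists. Current methods use branch-and-bound, domain decomposition (Baraldi and Manns, 2024) or randomized augmentation (Yang et al., 2025). Baraldi et al. (2026) report that no efficient subproblem solver is known, and they stop branch-and-bound once a fixed fraction of the optimal predicted reduction is certified.

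The closest earlier guarantee is Theorem 2 of Manns and Severitt (2024). If a solution of the Lagrangian relaxation uses a fraction $p$ of the radius, it attains a fraction $p$ of the predicted reduction. However, $p$ can be zero. Bicriteria algorithms for size-constrained cuts exist for general graphs (Hayrapetyan et al., 2005) and for planar bisection (Fox et al., 2015), but they lose a factor in the cut value. The predicted reduction is a difference of terms that can almost cancel, so such a loss can erase it.

**Contribution.** We prove that, in two dimensions, the full predicted reduction can be attained in polynomial time if the radius is enlarged by an absolute constant (Theorem 2). The core is a constant-factor approximation of the lightest set on which a planar cut function with a linear term is negative (Theorem 8). Two hardness results delimit the theorem (Propositions 5 and 6). For the trust-region algorithm, the enlargement only changes a constant in the usual iteration bound (Proposition 14).

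**Structure of the Remainder.** We recall the trust-region algorithm in §2. In §3 we state the main theorem, prove the hardness results and reduce the theorem to a search for negative sets. This search is carried out in §4. We return to the trust-region algorithm in §5 and conclude in §6.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $b(S)=\sum_{v\in S}b_v$. For a vertex set $S$, we denote the edges with exactly one end in $S$ by $\delta(S)$ and the neighbors outside $S$ by $\mathcal N(S)$. A vertex set is connected if it induces a connected subgraph.

## 2 IOCPs and Trust-region Algorithm

Let $\Omega$ be a bounded polygonal domain, $\alpha>0$, and $\Xi\subset\mathbb Z$ finite. The control problem is

$$\min_x\ J(x):=F(x)+\alpha\,\mathrm{TV}(x)\quad\text{s.t.}\quad x(t)\in\Xi\ \text{ for a.a. } t\in\Omega. \tag{IOCP}$$

At an iterate $x$, the subproblem with radius $\Delta$ is

$$\min_y\ (\nabla F(x),y-x)_{L^2}+\alpha\,\mathrm{TV}(y)-\alpha\,\mathrm{TV}(x)\quad\text{s.t.}\quad y(t)\in\Xi\text{ a.e.},\quad \|y-x\|_{L^1}\le\Delta. \tag{TR}$$

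Each outer iteration tries the radii $\Delta^0,\Delta^0/2,\dots$ in turn and computes a point $y$ for each. The algorithm stops if $y$ does not decrease the model. It accepts $y$ if $J(x)-J(y)$ is at least $\rho\in(0,1)$ times the model decrease.

## 3 The Discretized Trust-region Subproblem

We formulate the IP in §3.1, show what cannot be computed efficiently in §3.2, and begin the construction of the algorithm in §3.3.

### 3.1 IP Formulation

Partition $\Omega$ into $N$ connected polygonal cells and let the controls be constant on each cell. Let $G=(V,E)$ be the graph that joins cells with a common boundary of positive length. This graph is planar. Problem (TR) becomes

$$\begin{aligned}\min_{y\in\Xi^V}\quad& C(y):=\sum_{v\in V}c_vy_v+\sum_{uv\in E}\alpha_{uv}|y_u-y_v|\\ \text{s.t.}\quad&\|y-x\|:=\sum_{v\in V}\gamma_v|y_v-x_v|\le\Delta.\end{aligned}\tag{TR-IP}$$

Here $c_v$ is the integral of $\nabla F(x)$ over the cell $v$, $\gamma_v$ is its area, and $\alpha_{uv}$ is $\alpha$ times the length of the interface. The *predicted reduction* $\operatorname{pred}(\Delta)\ge0$ is $C(x)$ minus the optimal value of (TR-IP).

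**Assumption 1.** The input consists of a graph $G$ with $N$ vertices, a set $\Xi=\{\xi_1<\dots<\xi_m\}\subset\mathbb Z$, a point $x\in\Xi^V$, and rational numbers $c_v$, $\alpha_e\ge0$, $\gamma_v>0$ and $\Delta>0$.

**Theorem 2.** *Let Assumption 1 hold, let $G$ be planar, and put $\kappa=434$. A deterministic algorithm computes, in time polynomial in the binary encoding length of the input, a point $y\in\Xi^V$ with*

$$C(x)-C(y)\ge\operatorname{pred}(\Delta)\qquad\text{and}\qquad\|y-x\|\le\kappa\Delta.$$

**Remark 3.** If the step must stay in the trust region, apply the theorem with radius $\Delta/\kappa$. The result is feasible for (TR-IP) and decreases the model by at least $\operatorname{pred}(\Delta/\kappa)$.

### 3.2 Hardness of (TR-IP)

This subsection is not needed for the proof of Theorem 2. The hypothesis $\mathrm{FPT}\ne\mathrm W[1]$ says that the existence of a $k$-clique in an $n$-vertex graph cannot be decided in time $\phi(k)n^{O(1)}$ for any computable $\phi$.

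A *binary grid instance* of (TR-IP) has a rectangular grid graph, $\Xi=\{0,1\}$, $x=0$, $\gamma\equiv1$, $\alpha_e\equiv\alpha$ and integer data.

A node set of an acyclic digraph $H$ is *closed* if no arc leaves it. A *layout* of $H$ assigns disjoint, nonempty, connected sets $W_h$ of grid cells to the nodes $h$, such that two of these sets are adjacent exactly if their nodes are joined by an arc. The next lemma uses the linear term to cancel jump costs, as in Theorem 1 of Manns and Severitt (2024).

**Lemma 4.** *Let a layout of $H$ and integer node costs $\beta$ be given. There is a binary grid instance with $\alpha=1+\sum_h|\beta_h|$ and $|c_v|=O(\alpha)$ such that, for every $\Delta$, we have $\operatorname{pred}(\Delta)>0$ if and only if some closed set $S$ satisfies $\beta(S)<0$ and $\sum_{h\in S}|W_h|\le\Delta$.*

*Proof.* Call a cell void if it lies in no $W_h$. Orient each grid edge between $W_h$ and $W_{h'}$ like the corresponding arc. Orient each edge between a void and a non-void cell away from the void cell. Fix cells $v_h\in W_h$ and define $c$ by

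$$C(y)=\alpha\Big(\sum_{uv\in E}|y_u-y_v|+\sum_{(u,v)\text{ oriented}}(y_u-y_v)+\sum_{u\text{ void}}y_u\Big)+\sum_h\beta_hy_{v_h}.$$

The bracket is a nonnegative integer. It vanishes exactly if $y$ is the indicator of $\bigcup_{h\in S}W_h$ for a closed set $S$, and then $C(y)=\beta(S)$. For all other $y$ we have $C(y)>0=C(x)$. ∎

**Proposition 5.** *Unless $\mathrm{FPT}=\mathrm W[1]$, no pseudo-polynomial algorithm decides whether $\operatorname{pred}(\Delta)>0$ for two-dimensional binary grid instances. In particular, no such algorithm always finds a feasible step with a positive fraction of the predicted reduction.*

*Proof.* Let a graph on $[n]$ and $k\ge2$ be given.

*Step 1: constraints on a grid.* We use the grid tiling encoding of Marx (2007). The vertex $(i,j)$ of the $k\times k$ grid carries a variable in $[n]^2$. Its two entries must be equal if $i=j$ and adjacent otherwise. Neighbors in a row must agree in the first entry, and neighbors in a column in the second. These conditions are satisfiable exactly if there is a $k$-clique.

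Identify $[n]^2$ with $[D]$. For a grid edge $uv$, let $\chi_{uv}:[D]^2\to\{0,1\}$ indicate that a condition on $u$, $v$ or $uv$ is violated.

*Step 2: tokens.* Replace each grid edge $uv$ by two paths $u,s,v$ and $u,s',s'',v$. This gives a 2-connected plane graph $P$ with $K=O(k^2)$ edges. Place $D$ *tokens* along each edge of $P$. A *selection* chooses one token on every edge.

An *angle* consists of two consecutive edges on a face. Its cost depends on the positions $a,b\in[D]$ of the two chosen tokens, counted from the common vertex. With $\Lambda=KD^2+1$, the cost is

- $\Lambda(a-b)^2$ for all angles at grid vertices and for one angle at each $s'$;
- $(a-b)^2+\chi_{uv}(D+1-a,D+1-b)$ for one angle at each $s$, where $a$ refers to the edge $su$;
- $-(a+b-D-1)^2$ for one angle at each $s''$.

All other angles cost zero. If a term of the first kind is nonzero, the total cost is positive. Otherwise the chosen tokens around a grid vertex $u$ share one position $X_u$. The angles at $s$ and $s''$ then cost $(X_u-X_v)^2+\chi_{uv}(X_u,X_v)$ and $-(X_u-X_v)^2$. Hence every selection has nonnegative cost, and cost zero occurs exactly if there is a $k$-clique.

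Every angle cost $\varphi$ satisfies

$$m_{ij}:=\varphi(i+1,j)+\varphi(i,j+1)-\varphi(i,j)-\varphi(i+1,j+1)\ge0.$$

Comparing mixed differences gives integer functions $\varphi_1,\varphi_2$ with

$$\varphi(a,b)=\varphi_1(a)+\varphi_2(b)+\sum_{i,j<D}m_{ij}\,\mathbf 1[a\le i\text{ or }b\le j]. \tag{1}$$

*Step 3: the digraph.* Let $t_1,\dots,t_p$ be the tokens around a face of $P$, indexed cyclically. Create nodes $(i,l)$ for $i,l\in[p]$, where $(i,1)=t_i$. For $l<p$, add arcs from $(i,l)$ to $(i,l+1)$ and $(i-1,l+1)$. Do this in every face.

Drawing the levels $l$ on concentric circles shows that the resulting digraph $H$ is planar. Its degrees are at most four. The node $(i,l)$ is reachable from exactly the tokens $t_i,\dots,t_{i+l-1}$.

Each indicator in (1) says that some interval of tokens contains a chosen one. Charge $m_{ij}$ to the node of this interval, and charge $\varphi_1,\varphi_2$ to the tokens. Then add a common constant to all token costs to make them nonnegative. We obtain costs $\beta^0\ge0$ and an integer $\theta\ge0$, all of size polynomial in $k$ and $n$. Every closed set with exactly one token per edge has $\beta^0(S)\ge\theta$, and equality is attained exactly if there is a $k$-clique.

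*Step 4: enforcing a selection.* Order the edges $e_1,\dots,e_K$ of $P$ so that each $e_j$ with $j<K$ shares a face with a later edge. This is possible because $P$ is connected. Let $o_j$ be the node $(1,p)$ of that face. Define

$$\psi_j=\theta+1+2^{K+1}\sum_{i<j}\psi_i,\qquad\omega=\sum_{j\le K}\psi_j-2^K\sum_{j<K}\psi_j-\theta-1.$$

Obtain $\beta$ from $\beta^0$ by adding $2^K\psi_j$ to $o_j$ for $j<K$, subtracting $\psi_j$ from each token of $e_j$ for $j\le K$, and adding $\omega$ to each token of $e_K$.

Let $S$ be a closed set with $z_j$ tokens on $e_j$, and suppose that

$$\sum_j2^{j-1}z_j\le2^K-1. \tag{2}$$

Then $z_K\le1$ and $\sum_jz_j<2^K$. There are four cases.

- If $z=0$, then $\beta(S)\ge0$.
- If $z\ne0$ and $z_K=0$, let $j$ be the largest index with $z_j>0$. Then $o_j\in S$, so $\beta(S)\ge2^K\psi_j-\psi_j\sum_iz_i\ge0$.
- If $z_K=1$ and $z\ne(1,\dots,1)$, let $j$ be the largest index with $z_j\ne1$. By (2), $z_j=0$. All $o_i$ with $j\le i<K$ lie in $S$. Hence $\beta(S)\ge\psi_j-2^{K+1}\sum_{i<j}\psi_i-\theta-1=0$.
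- If $z=(1,\dots,1)$, then $\beta(S)=\beta^0(S)-\theta-1$.

Thus a closed set with (2) and negative cost exists exactly if there is a $k$-clique.

*Step 5: the layout.* A planar graph with $n_H$ nodes and degrees at most four can be drawn in polynomial time on a grid of area $O(n_H^2)$, with its edges as internally disjoint grid paths (Tamassia and Tollis, 1989). Scale such a drawing of $H$ by a large multiple $\zeta$ of four. Assign the first $\zeta/2$ cells of each path to its tail and the others to its head. This is a layout with $L-1$ cells, where $L=O(\zeta n_H^2)$.

Extend the set of each token of $e_j$, keeping it connected, by $2^{j-1}L$ void cells within $\ell^\infty$-distance $\zeta/4$ of the token. This creates no new adjacencies, and there is enough room for some $\zeta=O(2^Kn_H^2)$.

For $\Delta=2^KL-1$, the size condition of Lemma 4 is equivalent to (2). The number of cells and all data are bounded by $2^{O(K^2)}n^{O(1)}$. A pseudo-polynomial algorithm would therefore give $\mathrm{FPT}=\mathrm W[1]$. ∎

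**Proposition 6.** *Fix $\bar\kappa\in\mathbb N$. Unless $\mathrm{FPT}=\mathrm W[1]$, no pseudo-polynomial algorithm distinguishes $\operatorname{pred}(\Delta)>0$ from $\operatorname{pred}(\bar\kappa\Delta)=0$ for three-dimensional binary grid instances.*

*Proof.* We use the following theorem of Lin (2018). Let $k\equiv5\pmod 6$ and $s=\binom k2$, and let $n$ exceed a certain computable function of $k$. From an $n$-vertex graph one can construct in polynomial time a bipartite graph with sides $A,B$ such that:

- if there is a $k$-clique, some $s$ vertices of $A$ have at least $n^{6/(k+1)}$ common neighbors;
- otherwise, any $s$ vertices of $A$ have at most $(k+1)!$ common neighbors.

Put $t=\bar\kappa(s+1)$ and $c_0=t2^t(k+1)!$. By adding universal and isolated vertices, we may assume that the hypotheses hold and that $n^{6/(k+1)}>sc_0$.

Let $H$ have the nodes of $A$ with cost $c_0$ and the nodes of $B$ with cost $s-1$. For each edge $ab$, add a node of cost $-1$ with arcs to $a$ and $b$.

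If there is a $k$-clique, then $s$ suitable nodes of $A$, their common neighbors and the edges between them form a closed set of negative cost. Otherwise, consider a closed set $S$ with $|S\cap A|\le t$. A node $b\in S\cap B$ and its edge nodes in $S$ have negative total cost only if $b$ has at least $s$ neighbors in $S\cap A$. There are at most $2^t(k+1)!$ such nodes, and each contributes at least $-t$. If there is any, then $S\cap A\ne\emptyset$ contributes at least $c_0$. Hence $\beta(S)\ge0$.

Number $A$ and $B$ from one. Represent $a$ by the plate $\{2a\}\times[2|B|]\times\{1-2|A|,\dots,0\}$, represent $b$ by the line $[2|A|]\times\{2b\}\times\{2\}$, and represent $ab$ by the cell $(2a,2b,1)$. Each plate has $L=4|A||B|$ cells, and all other sets together have fewer. Lemma 4 with $\Delta=(s+1)L$ proves the claim. ∎

### 3.3 Reduction of (TR-IP) to a Search for Negative Sets

**Definition 7.** A *cut function* on a graph is a set function $f(S)=b(S)+a(\delta(S))$ with $b\in\mathbb Q^V$ and $a\in\mathbb Q_{\ge0}^E$. A set $S$ is *negative* if $f(S)<0$.

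Cut functions are submodular. The following theorem is proved in §4.

**Theorem 8.** *Let $f$ be a cut function on a planar graph, let $w\in\mathbb Q^V_{>0}$, and let $R>0$ be rational. A deterministic polynomial-time algorithm either finds a negative set $S$ with $w(S)\le144R$ or correctly reports that no negative set has weight at most $R$.*

For $\nu\ge0$, consider the Lagrangian objective $\Phi_\nu(y)=C(y)+\nu\|y-x\|$. We decrease it by the expansion moves of Boykov et al. (2001). For $\xi\in\Xi$ and $U\subset V_\xi:=\{v:y_v\ne\xi\}$, let $y^{\xi,U}$ equal $\xi$ on $U$ and $y$ elsewhere. Put

$$f_\xi(U)=\Phi_\nu(y^{\xi,U})-\Phi_\nu(y),\qquad w^\xi_v=\gamma_v|\xi-y_v|.$$

Then $\|y^{\xi,U}-y\|=w^\xi(U)$. Moreover, $f_\xi$ is a cut function on the planar graph $G[V_\xi]$, with

$$a_{uv}=\tfrac12\alpha_{uv}\big(|y_u-\xi|+|y_v-\xi|-|y_u-y_v|\big)\ge0.$$

**Lemma 9.** *Let $y,y^*\in\Xi^V$ satisfy $\Phi_\nu(y^*)\le\Phi_\nu(y)-\Gamma$ with $\Gamma>0$. Then there are $\xi$ and $U\subset V_\xi$ with $f_\xi(U)\le-\Gamma/(2m)$ and $w^\xi(U)\le\|y^*-y\|$.*

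*Proof.* We use the usual decomposition into level sets; see Hochbaum (2001). For $2\le k\le m$, let $Y_k=\{v:y_v\ge\xi_k\}$, and define $Y_k^*$ likewise. Let $s_{k,v}=-1$ if $x_v\ge\xi_k$, and $s_{k,v}=1$ otherwise. Up to an additive constant,

$$\Phi_\nu(y)=\sum_{k=2}^m(\xi_k-\xi_{k-1})\Psi_k(Y_k),\qquad\Psi_k(S)=\sum_{v\in S}(c_v+\nu\gamma_vs_{k,v})+\sum_{e\in\delta(S)}\alpha_e.$$

Some $k$ satisfies $(\xi_k-\xi_{k-1})(\Psi_k(Y_k^*)-\Psi_k(Y_k))\le-\Gamma/m$. By submodularity, replacing $Y_k$ by $Y_k\cup Y_k^*$ or by $Y_k\cap Y_k^*$ achieves at least half of this decrease. Changing the signs of $c$ and of all control values exchanges these two cases, so we treat the first.

Choose $U\subset Y_k^*\setminus Y_k$ to minimize $\Psi_k(Y_k\cup U)$, and put $\xi=\xi_k$. The move replaces $Y_j$ by $Y_j\cup U$ for $j\le k$ and leaves the other levels unchanged. Level $k$ contributes at most $-\Gamma/(2m)$ to $f_\xi(U)$. For $j<k$,

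$$\begin{aligned}\Psi_j(Y_j\cup U)-\Psi_j(Y_j)&\le\Psi_k(Y_j\cup U)-\Psi_k(Y_j)\\&\le\Psi_k(Y_k\cup U)-\Psi_k\big(Y_k\cup(U\cap Y_j)\big)\le0.\end{aligned}$$

These inequalities follow, in order, from $s_{j,v}\le s_{k,v}$, from submodularity and $Y_k\subset Y_j$, and from the choice of $U$. Finally, $y_v<\xi\le y_v^*$ on $U$, which gives the weight bound. ∎

After scaling, we may assume that all $c_v$ and $\alpha_e$ are integers. Algorithm 1 tries to reach an integer target value $\tau$.

> **Algorithm 1** (descent to a target $\tau$)
>
> Set $y\leftarrow x$. While $C(y)>\tau$:
>
> 1. Set $\nu\leftarrow\dfrac{C(y)-\tau}{2\Delta-\|y-x\|}$ and $\eta\leftarrow\dfrac{\nu\Delta}{4mN}$.
> 2. For each $\xi\in\Xi$, apply Theorem 8 to $U\mapsto f_\xi(U)+\eta|U|$ with weights $w^\xi$ and $R=3\Delta$.
> 3. If some call finds a set $U$, set $y\leftarrow y^{\xi,U}$. Otherwise stop with failure.
>
> Return $y$.

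*Proof of Theorem 2, given Theorem 8.* Suppose that an iteration starts with $\|y-x\|<2\Delta$, as the first one does. Then $\nu>0$ and $\Phi_\nu(y)=\tau+2\nu\Delta$. A set found in Step 2 is nonempty, so the new point $y'$ satisfies

$$C(y')-\tau<\nu\,(2\Delta-\|y'-x\|)-\eta,\qquad\|y'-x\|\le2\Delta+144\cdot3\Delta=\kappa\Delta.$$

If $C(y')\le\tau$, the algorithm returns $y'$. Otherwise the first inequality gives $\|y'-x\|<2\Delta$, and it shows that the next multiplier is less than

$$\nu-\frac{\eta}{2\Delta}=\nu\Big(1-\frac1{8mN}\Big).$$

The multiplier starts at $(C(x)-\tau)/(2\Delta)$. It is at least $1/(2\Delta)$ in every iteration, because $C$ is integer-valued. Hence there are at most $1+8mN\ln(C(x)-\tau)$ iterations when $\tau<C(x)$. All numbers involved have polynomial encoding length.

Let $y^*$ solve (TR-IP), and suppose that $\tau\ge C(y^*)$. In every iteration we then have

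$$\Phi_\nu(y^*)\le\Phi_\nu(y)-\nu\Delta,\qquad\|y^*-y\|\le3\Delta.$$

Lemma 9 gives a set of weight at most $3\Delta$ with $f_\xi(U)+\eta|U|\le-\nu\Delta/(4m)<0$. Thus Algorithm 1 can fail only if $\tau<C(y^*)$.

Now bisect over the integers between $\tau_-=-1-\max_k|\xi_k|\sum_v|c_v|$ and $\tau_+=C(x)$. A failure updates $\tau_-$, and a success updates $\tau_+$. We always have $\tau_-<C(y^*)$. Once $\tau_+=\tau_-+1$, the point returned for $\tau_+$ satisfies $C(y)\le C(y^*)$. ∎

## 4 Finding Negative Sets using the Lagrangian Relaxation

The Lagrangian relaxation yields a negative set $B$ with the best ratio of value to weight, but $B$ may be far too heavy. In §4.1 we therefore fix a root and delete vertices that provably lie in no light, connected, negative set containing it. After preparing the relaxation in §4.2, we show in §4.3 that every remaining vertex is joined to the root by a light set of small Lagrangian cost. By planarity, twelve of these sets cut off a piece of $B$ of moderate weight (§4.4). This piece gains more than the twelve sets cost (§4.5).

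Two operations on the graph preserve $f$. We may add edges with $a_e=0$. We may also delete a vertex $u$ and add $a_{uv}$ to $b_v$ for each neighbor $v$, which keeps $f(S)$ unchanged whenever $u\notin S$.

In §4.1–§4.4, $G$ is a simple triangulation of the sphere with at least four vertices and a fixed root $r$.

### 4.1 Preprocessing Stage

For $u\ne r$, draw a curve from $r$ to $u$ along a path of faces, avoiding all other vertices. For an oriented edge $(v,v')$ of $G-\{r,u\}$, let $\sigma(v,v')$ be the signed number of its crossings with the curve. The sum $\sigma(Z)$ along a closed walk $Z$ in $G-\{r,u\}$ is the winding number of $Z$ on the sphere punctured at $r$ and $u$. We use three facts.

- **(T1)** If $\sigma(Z)\ne0$, every path from $r$ to $u$ meets $Z$.
- **(T2)** If $Z$ is a simple cycle, then $|\sigma(Z)|\le1$.
- **(T3)** If $r,u\in S$ are not connected in $G[S]$, then $G-S$ contains a closed walk with $\sigma(Z)\ne0$.

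The first two are standard. For (T3), let $K$ be the component of $G[S]$ containing $r$, and let $K'$ be the component of $G-K$ containing $u$. Both $K'$ and its complement are connected. Hence $\delta(K')$ is dual to a simple closed curve separating $r$ from $u$. Consecutive edges crossed by this curve share a triangle, so their ends in $K'$ are equal or adjacent. These ends lie in $\mathcal N(K)$ and thus outside $S$. Sliding the curve onto them gives the walk.

Consider the following system in the variables $p\in[0,1]^V$ and $q\in\mathbb R^E$:

$$\begin{aligned}
&p_r=p_u=1,\qquad\sum_vw_vp_v\le R,\qquad\sum_vb_vp_v+\sum_ea_eq_e\le0,\\
&|p_v-p_{v'}|\le q_{vv'}\le p_v+p_{v'}\quad\text{for all }vv'\in E,\\
&2p_z+q(Z)\ge2\quad\text{for all closed walks $Z$ in $G-\{r,u\}$ with $\sigma(Z)$ odd and all }z\in Z.
\end{aligned}\tag{LP$_u$}$$

Here $q(Z)$ counts edges with multiplicity. Kumar et al. (2021) similarly relax a path to a fractional object that meets all separating curves, in their work on paths through connected obstacles.

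**Lemma 10.** *The system* (LP$_u$) *can be solved in polynomial time. It is feasible if $r$ and $u$ lie in a connected negative set $U$ with $w(U)\le R$.*

*Proof.* Form the double cover of $G-\{r,u\}$ that records the parity of $\sigma$. The last constraints say that the $q$-distance between the two copies of $z$ is at least $2-2p_z$. One vector of node potentials for each $z$ expresses this with polynomially many inequalities.

Let $p$ and $q$ be the indicators of $U$ and $\delta(U)$. Only the last constraints need checking. They are clear if $z\in U$. If $z\notin U$, then $Z$ meets $U$ by (T1) and so crosses $\delta(U)$ at least twice. ∎

### 4.2 Lagrangian Relaxation

Let

$$\lambda=\max_{\emptyset\ne S\subset V}\frac{-f(S)}{w(S)},\qquad g(S)=f(S)+\lambda w(S),$$

and let $B$ attain the maximum. Both $\lambda$ and $B$ can be computed in polynomial time by parametric minimum cuts (Gallo et al., 1989). We have $g\ge0$ and $g(B)=0$.

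**Lemma 11.** *There are numbers $h_v\ge0$, and $\ell_{vv'}\ge0$ for both orientations of each edge, such that all $p,q$ satisfy*

$$\sum_v(b_v+\lambda w_v)p_v+\sum_ea_eq_e=\sum_vh_vp_v+\sum_{(v,v')}\ell_{vv'}\,\frac{q_{vv'}+p_v-p_{v'}}2. \tag{3}$$

*In particular,*

$$g(S)=h(S)+\sum_{v\in S,\ v'\notin S}\ell_{vv'}. \tag{4}$$

*Hence $h$ vanishes on $B$, and $\ell$ vanishes on the oriented edges leaving $B$.*

*Proof.* We use the feasibility theorem of Gale (1957). It says that an antisymmetric flow $\varphi$ with $|\varphi_{vv'}|\le a_{vv'}$ and $\sum_{v'}\varphi_{vv'}\le b'_v$ for all $v$ exists if $b'(S)+a(\delta(S))\ge0$ for all $S$. Apply it with $b'=b+\lambda w$, and put

$$h_v=b'_v-\sum_{v'}\varphi_{vv'},\qquad\ell_{vv'}=a_{vv'}+\varphi_{vv'}.$$

The two orientations of an edge contribute $a_{vv'}q_{vv'}+\varphi_{vv'}(p_v-p_{v'})$ to the right-hand side of (3). The flow terms cancel against those in $h$, which proves (3). Inserting the indicators of $S$ and $\delta(S)$ gives (4). The last claim follows from $g(B)=0$. ∎

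All coefficients in (4) are nonnegative. Thus a constant-factor loss in rounding is meaningful for $g$, although it is not for $f$.

### 4.3 Connecting Vertices to the Root

**Lemma 12.** *Let $\lambda>0$. From a solution of* (LP$_u$) *one can compute in polynomial time a set $T_u$ that contains a path from $u$ to $r$ and satisfies*

$$g(T_u)\le6\lambda R,\qquad w(T_u)\le12R.$$

*Proof.* Let $V'=\{v:p_v<1/2\}$. This set contains neither $r$ nor $u$. By (T2), a simple cycle $Z$ in $G[V']$ with $\sigma(Z)\ne0$ has $q(Z)>1=|\sigma(Z)|$. Hence the arc lengths $q_{vv'}+\sigma(v,v')$ create no negative cycle in $G[V']$. Shortest path potentials $D$ for these lengths satisfy

$$|D_{v'}-\sigma(v,v')-D_v|\le q_{vv'}\quad\text{on all edges of }G[V']. \tag{5}$$

For $v\in V'$, put $I_v=[D_v-p_v,D_v+p_v]$. Draw $\theta_1\in(0,1/2]$ and $\theta_2\in[0,1)$ uniformly, and define

$$S_1=\{v:p_v\ge\theta_1\},\qquad S_2=\{v\in V':I_v\cap(\theta_2+\mathbb Z)\ne\emptyset\},\qquad S=S_1\cup S_2.$$

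Note that $V\setminus V'\subset S_1$.

We first show that $r$ and $u$ are always connected in $G[S]$. Otherwise (T3) gives a closed walk $Z=(v_0,\dots,v_k)$ in $V'\setminus S$ with $\sigma(Z)\ne0$. Shift each interval $I_{v_i}$ by the integer $-\sum_{j<i}\sigma(v_j,v_{j+1})$. By (5) and $q_{vv'}\le p_v+p_{v'}$, consecutive shifted intervals intersect. The first and the last differ by a nonzero integer shift. Their union is therefore a closed interval of length at least one, and it meets $\theta_2+\mathbb Z$. So some $v_i$ lies in $S_2$, a contradiction.

Next we bound probabilities. Each of $S_1$ and $S_2$ contains $v$ with probability at most $2p_v$. For an oriented edge $(v,v')$, put $d=p_v-p_{v'}$, so that $|d|\le q_{vv'}$. Then

$$\Pr[v\in S_1,\ v'\notin S]\le2\max\{d,0\}\le q_{vv'}+d.$$

If $v\in S_2$ and $v'\notin S$, then $v'\in V'$, and $\theta_2+\mathbb Z$ meets $I_v\setminus(I_{v'}-\sigma(v,v'))$. Let $t\le q_{vv'}$ be the distance between the centers of these two intervals. The set difference has measure at most

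$$\max\{d+t,0\}+\max\{d-t,0\}\le q_{vv'}+d.$$

Together, these bounds give

$$\Pr[v\in S]\le4p_v,\qquad\Pr[v\in S,\ v'\notin S]\le4\cdot\frac{q_{vv'}+p_v-p_{v'}}2.$$

By (LP$_u$), the left-hand side of (3) is at most $\lambda R$. Hence (4) yields $\mathbb E\,g(S)\le4\lambda R$, and we also have $\mathbb E\,w(S)\le4R$. Some outcome therefore satisfies $g(S)+\frac\lambda2w(S)\le6\lambda R$. Since $g\ge0$, this outcome obeys both claimed bounds. There are only $O(|V|^2)$ different outcomes, and we enumerate them. ∎

### 4.4 Separation by Paths

The next lemma adapts the Sperner argument behind the tripod decompositions of Pilipczuk and Siebertz (2021) and Dujmović et al. (2020). There the paths belong to a tree. Ours may cross arbitrarily, so we give a complete proof.

**Lemma 13.** *For every $v\in V$, let a path $\pi_v$ from $v$ to $r$ be given. Let $\mu\in\mathbb Q^V_{\ge0}$ and $0<M<\mu(V)$. In polynomial time one can find a union $\Pi$ of at most twelve of these paths and sets $X_1,\dots,X_k$ such that*

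$$\mu(X_i)\le M,\qquad\mathcal N(X_i)\subset\Pi,\qquad\mu(\Pi\cup X_1\cup\dots\cup X_k)>M.$$

*Proof.* If $\mu(V\setminus\{r\})\le M$, take $\Pi=\pi_r=\{r\}$ and $X_1=V\setminus\{r\}$. Otherwise we maintain sets $X,Q_1,\dots,Q_j$ with $1\le j\le3$ and the following properties:

- they are disjoint, connected and pairwise adjacent;
- $r\notin X$, $\mu(X)>M$ and $\mathcal N(X)\subset Q_1\cup\dots\cup Q_j$;
- each $Q_i$ is covered by at most three of the given paths.

We start with $Q_1=\{r\}$ and $X=V\setminus\{r\}$.

Give the vertices of $Q_i$ the color $i$. For $v\in X$, let $\pi'_v$ be the part of $\pi_v$ before it first leaves $X$, and give $v$ the color of the vertex that follows this part. We construct a nonempty connected set $Q\subset X$ that is covered by at most three paths and is adjacent to every $Q_i$.

If $j=1$, any $\pi'_v$ will do. If $j=2$, some edge with an end in $X$ has both colors, because $X$ is connected and adjacent to $Q_1$ and $Q_2$. Let $Q$ be the union of the $\pi'_v$ over the ends $v$ of this edge that lie in $X$.

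Let $j=3$. Both $X$ and its complement are connected, so $\delta(X)$ is dual to a simple closed curve. Label each crossed edge with the color of its end outside $X$. The edges with label $i$ are consecutive along the curve. Otherwise two disjoint connected sets, namely $Q_i$ and the union of the other two sets $Q_{i'}$, would attach alternately to the boundary of the disk that contains them.

All three labels occur, so the curve passes exactly once between the labels $1$ and $2$. Consequently, exactly one face meeting $X$ has an edge with colors $\{1,2\}$ and no end in $X$. Every edge with these colors and an end in $X$ lies on two faces meeting $X$. By parity, some face meeting $X$ has an odd number of edges with colors $\{1,2\}$, and this triangle carries all three colors. Let $Q$ be the union of the $\pi'_v$ over its vertices $v\in X$. This set is connected and adjacent to $Q_1$, $Q_2$ and $Q_3$.

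If all components $X_i$ of $G[X\setminus Q]$ have $\mu(X_i)\le M$, return them together with the at most twelve paths that cover $Q,Q_1,\dots,Q_j$.

Otherwise replace $X$ by a component $X'$ with $\mu(X')>M$. It is adjacent to at most three of the sets $Q,Q_1,\dots,Q_j$, since $G$ has no $K_5$ minor. Keep the adjacent ones. All properties are preserved and $X$ has become smaller, so the process ends after at most $|V|$ rounds. ∎

### 4.5 Solution Algorithm

> **Algorithm 2** (search for a light negative set)
>
> For each root $r$, start from the input graph and proceed as follows.
>
> 1. If at most three vertices remain, test all subsets. Return a negative one of weight at most $R$, or go to the next root.
> 2. Triangulate by adding edges with $a_e=0$. If (LP$_u$) is infeasible for some $u\ne r$, delete $u$ and go to Step 1.
> 3. Compute $\lambda$ and $B$. If $\lambda\le0$, go to the next root. If $w(B)\le72R$, return $B$.
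> 4. For each $u\ne r$, compute $T_u$ and a path $\pi_u\subset T_u$ by Lemma 12. Let $T_r$ be any of these sets, and put $\pi_r=\{r\}$.
> 5. Apply Lemma 13 with $\mu(S)=w(S\cap B)$ and $M=72R$. Let $T$ be the union of the sets $T_u$ that belong to the selected paths.
> 6. Put $Y_i=(T\cup X_1\cup\dots\cup X_i)\cap B$. Return $Y_i$ for the least $i\ge0$ with $w(Y_i)>72R$.
>
> If no root yields a set, report that no negative set has weight at most $R$.

*Proof of Theorem 8.* The algorithm solves $O(|V|^3)$ linear programs of polynomial size, and all other steps take polynomial time. Sets returned in Steps 1 and 3 are negative and light enough.

The index $i$ in Step 6 exists by Lemma 13, since $\Pi\subset T$. If $i=0$, then $w(Y_i)\le w(T)\le12\cdot12R$. If $i>0$, then $w(Y_i)\le w(Y_{i-1})+\mu(X_i)\le2\cdot72R$. In both cases $w(Y_i)\le144R$.

By Lemma 11, $g(Y_i)$ is the sum of $\ell_{vv'}$ over the edges with $v\in Y_i$ and $v'\in B\setminus Y_i$. For such an edge, $v$ lies in none of $X_1,\dots,X_i$, because $\mathcal N(X_l)\subset T$ for every $l$. Thus $v\in T$ and $v'\notin T$, so the edge leaves one of the at most twelve selected sets $T_u$. By (4) and Lemma 12, $g(Y_i)\le12\cdot6\lambda R$. Therefore

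$$f(Y_i)=g(Y_i)-\lambda w(Y_i)<72\lambda R-72\lambda R=0.$$

Finally, suppose that a negative set of weight at most $R$ exists. The value of $f$ on a set is the sum of its values on the components, so there is a connected such set $U$. Consider a root $r\in U$. Adding edges and deleting vertices outside $U$ keep $U$ connected and negative. By Lemma 10, no vertex of $U$ is ever deleted. Hence either Step 1 finds a set, or Step 3 is reached with $\lambda>0$. In both cases a set is returned. ∎

This also completes the proof of Theorem 2.

## 5 Consequences for the Trust-region Algorithm

Run the algorithm of §2 on a fixed planar mesh, with all steps computed by Theorem 2. The standard trust-region argument then applies, with the smoothness constant multiplied by $\kappa^2$.

**Proposition 14.** *Suppose that $J\ge J_*$ and that, for some $L>0$ and all feasible $x,y$,*

$$F(y)\le F(x)+(\nabla F(x),y-x)_{L^2}+\tfrac L2\|y-x\|_{L^1}^2.$$

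1. *If the algorithm stops at the radius $\Delta$, then the current iterate solves* (TR-IP) *for this radius.*
2. *For $\varepsilon>0$, let $\Delta_\varepsilon$ be the largest radius $\Delta^02^{-k}$, $k\ge0$, not exceeding $2(1-\rho)\varepsilon/(\kappa^2L)$. At most $(J(x^0)-J_*)/(\rho\varepsilon\Delta_\varepsilon)$ iterates satisfy $\operatorname{pred}(\Delta_\varepsilon)>\varepsilon\Delta_\varepsilon$.*

*Proof.* The model decrease $P=C(x)-C(y)$ is at least $\operatorname{pred}(\Delta)\ge0$, which proves the first claim.

Consider an iterate with $\operatorname{pred}(\Delta_\varepsilon)>\varepsilon\Delta_\varepsilon$. Every radius $\Delta\ge\Delta_\varepsilon$ gives $P>\varepsilon\Delta_\varepsilon$. If the radius $\Delta_\varepsilon$ is reached, then

$$J(x)-J(y)\ge P-\tfrac L2\kappa^2\Delta_\varepsilon^2\ge P-(1-\rho)\varepsilon\Delta_\varepsilon\ge\rho P.$$

So a step is accepted at some radius $\Delta\ge\Delta_\varepsilon$, and it decreases $J$ by more than $\rho\varepsilon\Delta_\varepsilon$. Summing these decreases proves the second claim. ∎

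The bound is of order $\varepsilon^{-2}$ as $\varepsilon\to0$ and does not involve the mesh.

## 6 Conclusion

On every planar mesh, the optimal predicted reduction of (TR-IP) can be matched in polynomial time by a step that is longer by at most an absolute constant factor. Assuming $\mathrm{FPT}\ne\mathrm W[1]$, relaxing the objective instead of the radius does not help, which confirms the conjectured absence of an exact pseudo-polynomial algorithm. Under the same assumption, relaxing both does not help in three dimensions.

These are complexity results. The algorithm has not been implemented, and neither its running time nor the constant $434$ has been optimized. We do not know whether every enlargement factor $1+\varepsilon$ can be achieved in polynomial time. The proof also uses that the discrete total variation is a weighted sum of jumps, so it does not cover the Raviart–Thomas discretization employed by Baraldi et al. (2026).
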